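# Learn or Copy: The Cost of Robust Sampling under the Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nietert, Cummings, and Goldfeld showed that a resilient distribution can be estimated from $n$ samples, $\varepsilon n$ of them corrupted, with $p$-Wasserstein error at most a resilience term plus the error of the clean empirical measure. In $\mathbb R^d$, the second term is typically of order $\sqrt d$ unless $n$ is exponential. We ask how much of it remains when the goal is only to generate one point whose law is close to the clean distribution. Without corruption, this task has zero error. We show that the empirical term can be discounted by a factor of $\varepsilon^{1/p}$, and in general no further. For 1-Lipschitz images of a standard Gaussian and $n=d^m$, the minimax error has order $\sqrt d\,\min\{\varepsilon^{1/p},m^{-1/2}\}$, although the population-limit error is dimension-free. Under a Poincaré inequality alone, the error stays at $\varepsilon^{1/p}\sqrt d$ up to $d^{\exp(\varepsilon^{-2/p})}$ samples. In our constructions, an accurate sampler must copy its inputs, and it therefore also copies inputs planted by an adversary.

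## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. from an unknown distribution $\mu$ in a family $\mathcal G$, with empirical measure $\hat\mu_n$. An adversary modifies at most $\varepsilon n$ of the points. Nietert, Cummings, and Goldfeld [NCG23] proved that minimum distance estimation under partial optimal transport recovers $\mu$ with expected $p$-Wasserstein error
$$
O\big(\rho+\mathbb E\,\mathsf W_p(\hat\mu_n,\mu)\big). \tag{1}
$$
Here the resilience parameter $\rho$ bounds how far a member of $\mathcal G$ moves when $2\varepsilon$ of its mass is deleted. They also bounded the minimax risk from below by the sum of a population-limit risk and the risk without corruption. For their main families the two bounds essentially agree, so corruption and finite data contribute additively.

Their motivating application is generative modeling, where one asks for less than an estimate. The most basic requirement on a generator is that a point $Y$ drawn from it have a law close to $\mu$. We call this task *sampling*. With clean data, a randomly chosen data point solves it exactly. With corrupted data and $n=\infty$, the error is $O(\rho)$. Additivity would then suggest that the second term of (1), which carries the curse of dimensionality, can be dropped for sampling.

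### 1.1 Our Contributions

We determine how far (1) can be improved for sampling. For $p=1$, under the same hypothesis as (1), there is a sampler with error
$$
O\big(\rho+\varepsilon\,\mathbb E\,\mathsf W_q(\hat\mu_n,\mu)\big),\qquad q\asymp\log(1/\varepsilon).
$$
For general $p$ the discount is $\varepsilon^{1/p}$ (Theorem 1). Our main results show that this product term is necessary. They concern three families whose population-limit risk is $O_p(\varepsilon^{1/p}\log(1/\varepsilon))$ in every dimension.

- **Lipschitz generators.** For 1-Lipschitz images of $\mathcal N(0,I_d)$, we find the minimax sampling risk up to constants for all $n\le e^{cd}$ (Theorem 2). When $n=d^m$, it is $\sqrt d\,\min\{\varepsilon^{1/p},m^{-1/2}\}$. The two branches correspond to returning a data point and to learning the whole distribution. No procedure does substantially better than both.
- **Poincaré distributions.** For fixed $\varepsilon$ and large $d$, the risk has order $\varepsilon^{1/p}\sqrt d$ up to $n=d^{\exp(\varepsilon^{-2/p})}$ (Theorem 3).
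- **Concentrated distributions.** For small $\varepsilon$, the risk has order $\varepsilon^{1/p}\sqrt d\,n^{-1/d}$ until this quantity reaches the population-limit bound (Theorem 4).

The lower bounds hold for all samplers. The adversary does not look at the data and only overwrites some of it with fixed points.

Section 2 collects preliminaries, Section 3 states the results, and Section 4 contains the proofs.

### 1.2 Related Work

Resilience was introduced for mean estimation in [SCV18] and generalized in [ZJS22]. Following [NCG23], Nietert, Goldfeld, and Shafiee [NGS24] gave an efficient robust $\mathsf W_1$ estimator under a covariance bound, and Xu, Chen, and Huang [XCH26] proposed a filter for cleaning data before a generative model is trained. Contaminated smooth generators are studied in [SBD21]. These works bound estimation error. Our upper bound adapts an idea of [NGS24], where projecting trimmed data onto the family in $\mathsf W_2$ discounts an approximation error in $\mathsf W_1$ by $\sqrt\varepsilon$.

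Minimax lower bounds for Wasserstein estimation appear in [SP18, NB22]. The recent preprint [LDS26] uses random fields of high degree to prove dimension-explicit lower bounds for learning regular distributions. We also use random polynomial fields. Estimation lower bounds do not transfer to sampling, however, since they hold at $\varepsilon=0$, where sampling is free. We know of no earlier lower bound for robust Wasserstein sampling that exceeds the population-limit risk.

Measuring a sampler by the law of a single output is standard in private sampling [RSSS21], and sampling is separated from learning in [AGSV20]. That accuracy can force memorization is known in supervised learning [Fel20, BBFST21]. The proof of Theorem 3 removes low frequencies by passing to a quotient, an idea we take from Khot and Naor [KN06]. The estimator in Theorem 2 combines Hermite truncation with selection in the style of Yatracos [Yat85].

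## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\bar z=z/|z|$ (with $\bar 0=0$), and $\mu f=\int f\,d\mu$. The symbols $c,C,\lesssim,\asymp$ refer to absolute constants, and a subscript $p$ allows dependence on $p\in[1,\infty)$. Throughout,
$$
1/n\le\varepsilon\le0.49,\qquad \tau:=\min\{2\varepsilon,1-2\varepsilon\}\asymp\varepsilon,\qquad q:=\max\{p,\log(1/\tau)\}.
$$
If $\varepsilon<1/n$, no sample can be corrupted.

**Error and risk.** A *sampler* is a randomized map from the corrupted empirical measure to a point $Y\in\mathbb R^d$. The minimax sampling risk is
$$
S_{p,n}(\mathcal G,\varepsilon):=\inf_{\text{samplers}}\ \sup_{\mu\in\mathcal G}\ \sup_{\text{adversaries}}\mathsf W_p\big(\mathrm{Law}(Y),\mu\big).
$$
The adversary may inspect the samples and replace at most $\varepsilon n$ of them. The law of $Y$ is taken over all randomness, including the data. For random measures $\xi,\xi'$, convexity gives
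$$
\mathsf W_p(\mathbb E\xi,\mathbb E\xi')^p\le\mathbb E\,\mathsf W_p(\xi,\xi')^p. \tag{2}
$$
In particular, $S_{1,n}$ is at most the estimation risk of [NCG23].

**Resilience.** As in [NCG23], $\mathcal W_p(\rho,\eta)$ denotes the set of $\mu$ such that $\mathsf W_p(\alpha,\mu)\le\rho$ for all probability measures $\alpha\le\mu/(1-\eta)$. We have
$$
\mathcal W_p(\omega,1-\tau)\subseteq\mathcal W_p(4\varepsilon^{1/p}\omega,2\varepsilon),\qquad \mathcal W_1(\rho,2\varepsilon)\subseteq\mathcal W_1(\rho/\tau,1-\tau). \tag{3}
$$
For the first inclusion, write $\mu=(1-2\varepsilon)\nu+2\varepsilon\alpha$ and use $\mathsf W_p(\mu,\nu)\le(2\varepsilon)^{1/p}\mathsf W_p(\alpha,\nu)$. For the second, write $\mu=(1-\tau)\nu+\tau\alpha$ and apply Kantorovich duality to $\tau(\alpha-\mu)=(1-\tau)(\mu-\nu)$.

**Families.** We consider the following families on $\mathbb R^d$:
$$
\begin{aligned}
\mathcal G_{\rm Lip}&:=\{g_\sharp\mathcal N(0,I_d):\ g:\mathbb R^d\to\mathbb R^d\text{ is 1-Lipschitz},\ g(0)=0\},\\
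\mathcal G_{\rm PI}&:=\{\mu:\ \mathrm{Var}_\mu f\le\mu|\nabla f|^2\text{ for all smooth, bounded, Lipschitz }f\},\\
\mathcal G_{\rm conc}&:=\{\mu:\ \mu(|f-\mu f|\ge\lambda)\le6e^{-\lambda}\text{ for all 1-Lipschitz }f\text{ and }\lambda\ge0\}.
\end{aligned}
$$
The Gaussian Poincaré inequality gives $\mathcal G_{\rm Lip}\subseteq\mathcal G_{\rm PI}$. For $\mu\in\mathcal G_{\rm PI}$ and 1-Lipschitz $f$, one has $\mu e^{f-\mu f}\le3$ [BL97], so $\mathcal G_{\rm PI}\subseteq\mathcal G_{\rm conc}$.

**Lemma 1 (Consequences of concentration).** *Let $\mu,\nu\in\mathcal G_{\rm conc}$ and $X\sim\mu$.*

1. *For all $a\ge1$, $(\mathbb E|X-\mathbb EX|^a)^{1/a}\lesssim\sqrt d+a$.*
2. *For all $\eta\in(0,1]$, $\mu\in\mathcal W_p\big(C(p+\log(1/\eta)),1-\eta\big)$.*
3. *$\mathsf W_p(\mu,\nu)\le2\mathsf W_1(\mu,\nu)+Cp$.*
4. *If $d\ge9$ and $q\le\sqrt d/\log d$, then $(\mathbb E\,\mathsf W_q(\hat\mu_n,\mu)^q)^{1/q}\lesssim\sqrt d\,n^{-1/d}+1$.*

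A subfamily of $\mathcal W_p(\rho,2\varepsilon)$ has population-limit risk at most $2\rho$ [NCG23, Section 4.1]. By part 2 and (3), this risk is $O(\varepsilon^{1/p}q)$ for all three families.

## 3 Robust Sampling under $\mathsf W_p$

### 3.1 A General Upper Bound

Our sampler edits at most $\varepsilon n$ data points to bring the empirical measure as close as possible to $\mathcal G$ in $\mathsf W_q$. It then returns a random point of the edited data.

**Theorem 1 (Discounted empirical error).** *If $\mathcal G\subseteq\mathcal W_p(\omega,1-\tau)$ with $\omega>0$, then*
$$
S_{p,n}(\mathcal G,\varepsilon)\lesssim\varepsilon^{1/p}\Big(\omega+\sup_{\mu\in\mathcal G}\big(\mathbb E\,\mathsf W_q(\hat\mu_n,\mu)^p\big)^{1/p}\Big).
$$
*In particular, by (3), if $\mathcal G\subseteq\mathcal W_1(\rho,2\varepsilon)$, then $S_{1,n}(\mathcal G,\varepsilon)\lesssim\rho+\varepsilon\sup_{\mu\in\mathcal G}\mathbb E\,\mathsf W_q(\hat\mu_n,\mu)$.*

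### 3.2 Lower Bounds via Copying

Let $D:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be measurable and 1-Lipschitz in its second argument. We say that $y$ *copies* $x$ if $D(x,y)\le0$. The simplest example is $D(x,y)=|x-y|-r$.

**Proposition 1 (Copying principle).** *Let $(\mu,A)$ be a random pair with $\mu\in\mathcal G$ and $A\subseteq\mathbb R^d$ closed. Given this pair, let $X_1,X_2,\dots$ be i.i.d. from $\mu$. Suppose that, for some $r,s>0$:*

- *(i) $\mathbb P(X_1\notin A)\le1/8$;*
- *(ii) every sampler run on $X_1,\dots,X_n$ satisfies $\mathbb P\big(\mathrm{dist}(Y,A)\le r\text{ and }Y\text{ copies no }X_i,\ i\le n\big)\le1/8$;*
- *(iii) $\mathbb P(D(X_1,X_2)\le s)\le1/(8n)$.*

*Then $S_{p,n}(\mathcal G,\varepsilon)\ge\min\{r/8,\ (\varepsilon/4)^{1/p}s\}$.*

The two scales can be very different. Unknown structure at a fine scale $r$ forces the sampler to copy, and the adversary exploits the copying at the much larger scale $s$ that separates data points. Its outliers are ordinary draws from $\mu$, fixed in advance. Averaged over these draws, the corrupted data are exactly i.i.d. from $\mu$.

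### 3.3 Minimax Risk Bounds

For $n\le e^d$, let $m=m(n,d)$ be the smallest positive integer with $(ed/m)^m\ge n$. When $d\le n\le e^{\sqrt d}$, we have $m\asymp\log n/\log d$.

**Theorem 2 (Lipschitz generators).** *For $d\ge C$ and $n\le e^{cd}$,*
$$
S_{p,n}(\mathcal G_{\rm Lip},\varepsilon)\asymp_p\sqrt d\,\min\big\{\varepsilon^{1/p},\,m^{-1/2}\big\}.
$$

For fixed $\varepsilon$ and large $d$, the risk thus stays at $\varepsilon^{1/p}\sqrt d$ until $n=d^{\Theta(\varepsilon^{-2/p})}$. This is the population-limit rate that [NCG23] found for sub-Gaussian distributions. Below that sample size, the much stronger resilience of $\mathcal G_{\rm Lip}$ brings no benefit.

The eventual improvement comes from the Gaussian latent variable. Without it, the range with no improvement is much longer.

**Theorem 3 (Poincaré distributions).** *For $d\ge C$ and $n\le e^{cd/\log^2d}$,*
$$
S_{p,n}(\mathcal G_{\rm PI},\varepsilon)\gtrsim\sqrt d\,\min\big\{\varepsilon^{1/p},\,(\log2m)^{-1/2}\big\}.
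$$
*Hence $S_{p,n}(\mathcal G_{\rm PI},\varepsilon)\asymp\varepsilon^{1/p}\sqrt d$ if, in addition, $\log 2m\lesssim\varepsilon^{-2/p}$ and $q\le\sqrt d$.*

Finally, copying is forced near every distribution once a small misspecification is allowed. This shows that the dependence on $n$ in Theorem 1 is also sharp.

**Theorem 4 (Neighborhoods and concentrated distributions).** *Let $X,X'$ be i.i.d. from any $\mu_0$ on $\mathbb R^d$, and let $\delta,s>0$ satisfy $\mathbb P(|X-X'|\le s+3\delta)\le1/(8n)$. Then*
$$
S_{p,n}\big(\{\mu:\mathsf W_\infty(\mu,\mu_0)\le\delta\},\varepsilon\big)\gtrsim\min\{\delta,\varepsilon^{1/p}s\}.
$$
*Moreover, if $d\ge9$, $\varepsilon^{1/p}\le d^{-1/2}$, $q\le\sqrt d/\log d$, and $\sqrt d\,n^{-1/d}\ge15q$, then*
$$
S_{p,n}(\mathcal G_{\rm conc},\varepsilon)\asymp\varepsilon^{1/p}\sqrt d\,n^{-1/d}.
$$

**Remark 1 (Failure of additivity).** For each of the three families, the sampling risk without corruption is zero and the population-limit risk is $O(\varepsilon^{1/p}q)$. The finite-sample risk can exceed their sum by a factor of order $\sqrt d/q$. Resilience alone therefore cannot yield a dimension-free guarantee for a robust generative model trained on polynomially many samples.

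## 4 Proofs

We begin with two Gaussian facts. The first holds because the unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. The second combines the Sudakov–Fernique inequality with Gaussian concentration (see [Ver18]).

**Fact 1.** *If $Z\sim\mathcal N(z,\frac vkI_k)$, then $\mathbb P(|Z|\le\lambda)\le(e\lambda^2/v)^{k/2}$.*

**Fact 2.** *Let $\Psi_\alpha$ be unit vectors with $|\Psi_\alpha-\Psi_\beta|\le|x_\alpha-x_\beta|$, where the $x_\alpha$ lie in a product of Euclidean balls of radii $R_i$ and dimensions at most $k$. For a standard Gaussian vector $\Gamma$, we have $\sup_\alpha\langle\Gamma,\Psi_\alpha\rangle\le(2+\sum_iR_i)\sqrt k$ with probability at least $1-e^{-2k}$.*

We apply Fact 2 to tensor products using the inequality $|a\otimes b-a'\otimes b'|^2\le|a-a'|^2+|b-b'|^2$, valid for unit vectors.

### 4.1 Proof of Lemma 1

For part 1, each coordinate has variance at most 12, so $\mathbb E|X-\mathbb EX|\le\sqrt{12d}$. Now apply concentration to $x\mapsto|x-\mathbb EX|$.

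For part 2, let $B,B'$ be closed sets at distance at least $j$. Concentration of $\mathrm{dist}(\cdot,B)$ gives $\min\{\mu(B),\mu(B')\}\le6e^{-j/2}$. Given $\alpha\le\mu/\eta$, we couple $\alpha$ and $\mu$ in stages. At stage $j=1,2,\dots$, match as much of the remaining mass as possible over distances at most $j$. A maximal matching exists by weak compactness.

After stage $j$, the two remainders have the same mass $u_j$. By maximality, their supports are at distance at least $j$. Both supports have $\mu$-measure at least $\eta u_j$, so $u_j\le6e^{-j/2}/\eta$. The resulting coupling moves mass at most $u_j$ farther than $j$, and integrating this tail proves the claim.

For part 3, condition an optimal $\mathsf W_1$ coupling on the displacement being at most $2\mathsf W_1(\mu,\nu)$. This event has probability at least $1/2$, so the new marginals are bounded by $2\mu$ and $2\nu$. Apply part 2 to each.

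For part 4, center $\mu$ and choose $R=C\sqrt d$ with $\mathbb P(|X|>R)\le e^{-\sqrt d}$. Put $h=6Rn^{-1/d}$. If $h>R$, part 1 suffices. Otherwise, partition the ball of radius $R$ into at most $(3R/h)^d=2^{-d}n$ cells of diameter at most $2h$. Couple $\hat\mu_n$ and $\mu$ within cells as far as possible. The expected unmatched mass is at most $2^{-d/2}+e^{-\sqrt d}\le2e^{-\sqrt d}$. By Cauchy–Schwarz and part 1,
$$
\big(\mathbb E\,\mathsf W_q(\hat\mu_n,\mu)^q\big)^{1/q}\le2h+2\big(2e^{-\sqrt d}\big)^{1/(2q)}\big(\mathbb E|X|^{2q}\big)^{1/(2q)}\lesssim h+1.\qquad\square
$$

### 4.2 Proof of Theorem 1

We first claim that, for $\nu\in\mathcal G$ and probability measures $\alpha\le\xi/\tau$,
$$
\mathsf W_p(\alpha,\nu)\le e\,\mathsf W_q(\xi,\nu)+\omega. \tag{4}
$$
Reweight an optimal $\mathsf W_q$ coupling of $\xi$ and $\nu$ by $d\alpha/d\xi\le1/\tau$. This couples $\alpha$ to some $\alpha'\le\nu/\tau$ with $L^q$ cost at most $\tau^{-1/q}\mathsf W_q(\xi,\nu)$. Since $\tau^{-1/q}\le e$ and $\mathsf W_p(\alpha',\nu)\le\omega$, (4) follows.

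Consider the countably many empirical measures obtained by replacing at most $\varepsilon n$ observed points with points of $\mathbb Q^d$. Choose one, $\xi$, that minimizes the $\mathsf W_q$ distance to $\mathcal G$ up to an additive $\omega$, and output $Y\sim\xi$. Let $\Delta=\mathsf W_q(\hat\mu_n,\mu)$. The candidates approximate $\hat\mu_n$ arbitrarily well, so $\mathsf W_q(\xi,\nu)\le\Delta+2\omega$ for some $\nu\in\mathcal G$.

The measures $\xi$ and $\hat\mu_n$ share mass at least $1-2\varepsilon$. Thus there are probability measures $\kappa,\alpha,\beta$ with
$$
\xi=(1-2\varepsilon)\kappa+2\varepsilon\alpha,\qquad\hat\mu_n=(1-2\varepsilon)\kappa+2\varepsilon\beta.
$$
Applying (4) to $\alpha,\kappa\le\xi/\tau$ gives $\mathsf W_p(\alpha,\kappa)\lesssim\Delta+\omega$. Applying it to $\beta,\kappa\le\hat\mu_n/\tau$, with $\mu$ in place of $\nu$, gives $\mathsf W_p(\beta,\kappa)\lesssim\Delta+\omega$. Therefore
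$$
\mathsf W_p(\xi,\hat\mu_n)\le(2\varepsilon)^{1/p}\mathsf W_p(\alpha,\beta)\lesssim\varepsilon^{1/p}(\Delta+\omega).
$$
Since $\mathbb E\hat\mu_n=\mu$, inequality (2) completes the proof. $\square$

### 4.3 Proof of Proposition 1

Fix a sampler with worst-case risk $S<r/8$, and run it on clean data. Given $(\mu,A)$, its output can be coupled with a draw from $\mu$ at expected distance at most $S$. By Markov's inequality and (i), $\mathbb P(\mathrm{dist}(Y,A)>r)\le1/4$. By (ii), $Y$ copies some $X_i$ with probability at least $5/8$.

Let $j=\lfloor\varepsilon n\rfloor\ge\varepsilon n/2$. A uniformly random $j$-subset of $\{1,\dots,n\}$ meets any given nonempty set with probability at least $j/n$. By exchangeability,
$$
\mathbb P(Y\text{ copies one of }X_1,\dots,X_j)\ge\frac{5j}{8n}.
$$

Now condition on $\mu$ and on $X_1=x_1,\dots,X_j=x_j$. The data then have the law produced by the adversary who overwrites the first $j$ samples with $x_1,\dots,x_j$. Hence the conditional law $\nu$ of $Y$ satisfies $\mathsf W_p(\nu,\mu)\le S$.

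Put $B_\lambda=\{y:\min_{i\le j}D(x_i,y)\le\lambda\}$. Every point of $B_0$ is farther than $s$ from every point outside $B_s$, so
$$
\nu(B_0)\le\mu(B_s)+(S/s)^p.
$$
Take expectations. By (iii), $\mathbb E\mu(B_s)\le j/(8n)$, and so $(S/s)^p\ge j/(2n)\ge\varepsilon/4$. $\square$

### 4.4 Common Setup for Theorems 2 and 3

Let $k=\lfloor d/2\rfloor$ and write points as $(z,y)\in\mathbb R^k\times\mathbb R^k$. If $d$ is odd, append a zero coordinate, which plays no role. The risk scales linearly under dilation, so it suffices to construct distributions in a constant dilate of each family. In both proofs we take
$$
D\big((z,y),(z',y')\big)=\frac{\sqrt k}8-|\langle\bar z,z'\rangle|,\qquad s=\frac{\sqrt k}{16}.
$$
The first block of a sample will be standard Gaussian or uniform on $\sqrt k\,\mathbb S^{k-1}$, independently of $\mu$. In both cases $\mathbb P(D(X_1,X_2)\le s)\le2e^{-k/512}$. This gives condition (iii) for $d\ge C$ and $n\le e^{cd}$.

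Set $t=6m$. The function $\phi(x)=x\log(ed/x)$ is increasing and at least $x$ on $(0,d]$. Hence $m\le1+\log n$ and $(ed/m)^m\ge\max\{n,d\}$. It follows that
$$
(t/x)^t\le\frac1{n^2d}\qquad\text{whenever }x/t\ge(ed/m)^{1/2}. \tag{5}
$$

Condition (ii) will come from the next lemma. Using the square of a kernel as the covariance prevents many weak correlations from adding up to a good prediction.

**Lemma 2 (No extrapolation).** *Let $K$ be a positive semidefinite kernel with unit diagonal. Let $G$ be a centered $\mathbb R^k$-valued Gaussian field with independent coordinates, each of covariance $K^2/k$. Let $U_1,\dots,U_n$ be i.i.d. and independent of $G$, with $\mathbb EK(U_1,U_2)^2\le1/(n^2d)$. With probability at least $1-9/d$ over the $U_i$, every $u$ with $\max_i|K(u,U_i)|\le1/2$ satisfies*
$$
\mathbb P\big(|G(u)-y|\le\lambda\ \big|\ (U_i,G(U_i))_{i\le n}\big)\le(2e\lambda^2)^{k/2}\qquad\text{for all }y\in\mathbb R^k,\ \lambda>0.
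$$

*Proof.* By Markov's inequality, $\sum_{i\ne j}K(U_i,U_j)^2\le1/9$ with the stated probability. The matrices $M=(K(U_i,U_j))_{ij}$ and $M'=(K(U_i,U_j)^2)_{ij}$ then have spectra in $[2/3,4/3]$.

Put $v_i=K(u,U_i)$. Positive semidefiniteness gives $v^\top M^{-1}v\le1$, so $|v|^2\le4/3$. With $v'=(v_i^2)_i$, each coordinate of $\sqrt k\,G(u)$ has conditional variance
$$
1-v'^\top M'^{-1}v'\ge1-\tfrac32\sum_iv_i^4\ge1-\tfrac32\cdot\tfrac14\cdot\tfrac43=\tfrac12.
$$
The coordinates remain independent under the conditioning, so Fact 1 applies. $\square$

### 4.5 Proof of Theorem 2

**A locally Lipschitz field.** Let $L=2t$, and let $\Gamma$ be a $k\times k^L$ standard Gaussian matrix. For $\theta\in\mathbb S^{k-1}$, define
$$
G(\theta)=k^{-1/2}\,\Gamma\,\theta^{\otimes L}.
$$
This is the field of Lemma 2 with $K(\theta,\theta')=\langle\theta,\theta'\rangle^t$. For independent uniform $\theta,\theta'$,
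$$
\mathbb EK^2=\prod_{j=0}^{t-1}\frac{2j+1}{k+2j}\le(t/k)^t\le\frac1{n^2d}.
$$
The last step uses (5), which applies because $m\le cd+1$.

Call $\theta$ *good* if $|G(\theta)|\le3$ and
$$
|G(\theta')-G(\theta)|\le10\sqrt L\,|\theta'-\theta|\quad\text{for all unit }\theta'\text{ with }|\theta'-\theta|\le L^{-1/2}. \tag{6}
$$
We claim that a fixed $\theta$ is good with probability at least $1-2e^{-2k}$. The bound on $|G(\theta)|$ follows from Fact 2. For (6), given orthogonal unit vectors $\theta_1,u_1$, define the unit vector
$$
\Psi(\theta_1,u_1)=L^{-1/2}\sum_{j=1}^L\theta_1^{\otimes(j-1)}\otimes u_1\otimes\theta_1^{\otimes(L-j)}.
$$
With $a=\langle\theta_1,\theta_2\rangle$, we have
$$
\langle\Psi(\theta_1,u_1),\Psi(\theta_2,u_2)\rangle=\langle u_1,u_2\rangle a^{L-1}+(L-1)\langle u_1,\theta_2\rangle\langle\theta_1,u_2\rangle a^{L-2}.
$$
Both mixed inner products are at most $|\theta_1-\theta_2|$ in absolute value, and $1-a^{L-1}\le L(1-a)$. Hence
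$$
|\Psi(\theta_1,u_1)-\Psi(\theta_2,u_2)|^2\le|u_1-u_2|^2+3L|\theta_1-\theta_2|^2.
$$
The derivative of $G$ at $\theta'$ in a unit tangent direction $u$, tested against a unit vector $v$, equals $\sqrt{L/k}\,\langle\Gamma,v\otimes\Psi(\theta',u)\rangle$. Apply Fact 2 with $x=(v,u,\sqrt{3L}(\theta'-\theta))$. With probability at least $1-e^{-2k}$, the derivative has norm at most $6\sqrt L$ throughout the cap in (6). Integrating along geodesics proves the claim.

**The distribution.** On the good set, $G$ is $10\sqrt L$-Lipschitz. This follows from (6) for nearby pairs and from $|G|\le3$ for the others. Define
$$
b=\tfrac1{40}\sqrt{k/L},\qquad F(z)=b\,G(\bar z),\qquad H=\{z:|z|\ge\sqrt k/2,\ \bar z\text{ is good}\}.
$$
The map $z\mapsto\bar z$ is $4/\sqrt k$-Lipschitz on $\{|z|\ge\sqrt k/4\}$. With $F(0)=0$, the map $F$ is therefore 1-Lipschitz on $H\cup\{0\}$. By Kirszbraun's theorem, this restriction has a 1-Lipschitz extension $\tilde F$ to $\mathbb R^k$, which we select measurably in $\Gamma$.

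Let $\mu$ be the law of $(Z,\tilde F(Z))$ for $Z\sim\mathcal N(0,I_k)$. After dilation by $2^{-1/2}$, it belongs to $\mathcal G_{\rm Lip}$. Let $A=\{(z,F(z)):z\in H\}$. By the claim and Fact 1, $\mathbb P(Z\notin H)\le3e^{-k/6}$, which gives (i).

**Copying is forced.** Take $r=b/10$. Except with probability $3ne^{-k/6}$, the samples equal $(Z_i,F(Z_i))$, so we may run the sampler on these points instead. Suppose its output $Y=(z,y)$ copies no sample and lies within $r$ of some $(z',F(z'))\in A$.

Then $|z|\ge\sqrt k/4$, and so $|\langle\bar Z_i,\bar z\rangle|\le1/2$ for all $i$. Also $|\bar z-\bar z'|\le4r/\sqrt k\le L^{-1/2}$, so (6) gives $|F(z)-F(z')|\le r$. Thus
$$
|G(\bar z)-y/b|\le2r/b=1/5.
$$
Given the samples and the sampler's randomness, $Y$ is fixed. By Lemma 2, the probability in (ii) is at most
$$
3ne^{-k/6}+9/d+(2e/25)^{k/2}\le1/8.
$$
Since $r\asymp\sqrt{d/m}$ and $s\asymp\sqrt d$, Proposition 1 gives the lower bound.

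**Upper bound by copying.** Every $\mu\in\mathcal G_{\rm Lip}$ has $(\mu|x|^q)^{1/q}\lesssim\sqrt{d+q}$. The same bound holds, up to a factor $e$, for every $\alpha\le\mu/\tau$. Thus both terms inside the parentheses in Theorem 1 are $O(\sqrt{d+q})$. Since $\varepsilon\ge1/n$, we have $q\lesssim p+d$, and so $S_{p,n}\lesssim_p\varepsilon^{1/p}\sqrt d$.

**Upper bound by learning.** It remains to show that $S_{p,n}\lesssim_p\sqrt{d/m}$. If $m\le100$, output $0$. Otherwise put $j=\lfloor(m-1)/100\rfloor\ge1$. Then
$$
\phi(j)\le\frac{1+\log100}{100}\,\phi(m-1)\le\frac{\log n}{16}.
$$

Let $g=\sum_ig_i$ be the Hermite expansion of a generator. In $L^2(\mathcal N(0,I_d))$ we have $\|g\|^2\le d$ and $\sum_ii\|g_i\|^2=\mathbb E\|\nabla g\|_F^2\le d$. Truncation at degree $j$ therefore costs at most $\sqrt{d/j}$. The truncations lie in a ball of radius $\sqrt d$ and dimension $d\binom{d+j}j$. Cover it by unit balls, and choose one generator for each ball that contains a truncation. This gives a $\delta$-net $\mathcal G_0\subseteq\mathcal G_{\rm Lip}$ in $\mathsf W_1$, with $\delta=2+2\sqrt{d/j}$ and
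$$
\log|\mathcal G_0|\le d\binom{d+j}j\log(3\sqrt d)\le e^{4\phi(j)}\le n^{1/4}.
$$

Let $\mathcal F$ contain one optimal 1-Lipschitz Kantorovich potential for each pair in $\mathcal G_0$. Write $\mathrm{med}(f)$ for a median of $f$ over the corrupted data. Choose $\hat\nu\in\mathcal G_0$ minimizing $\max_{f\in\mathcal F}|\hat\nu f-\mathrm{med}(f)|$, and output $Y\sim\hat\nu$.

For each $f$ we have $\mu(|f-\mu f|\ge8)\le6e^{-8}$. By Hoeffding's inequality and a union bound, except with probability $\exp(2n^{1/4}-n/10^4)$, every $f\in\mathcal F$ has fewer than $0.01n$ clean values at distance at least 8 from $\mu f$. Since $\varepsilon\le0.49$, this implies $|\mathrm{med}(f)-\mu f|\le8$.

On this event, the net point nearest to $\mu$ has objective at most $\delta+8$, and so $\mathsf W_1(\hat\nu,\mu)\le3\delta+16$. Part 3 of Lemma 1 then gives $\mathsf W_p(\hat\nu,\mu)\lesssim_p\sqrt{d/m}$. On the exceptional event, $\mathsf W_p(\hat\nu,\mu)\lesssim_p\sqrt d$. Since $n\ge d$, its contribution to $\mathbb E\,\mathsf W_p^p$ is $O_p(1)$. Inequality (2) completes the proof. $\square$

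### 4.6 Proof of Theorem 3

In the previous construction, a field of degree $t$ had to be scaled down by $\sqrt t$. We now put the field on a torus and confine its frequencies to a lattice with no short vectors. The spectral gap then grows by a factor of $t$ and cancels this loss. The price is a torus of smaller dimension,
$$
\ell=\lfloor k/\log(48000\,t)\rfloor\asymp d/\log(2m).
$$
Since $m\le1+cd/\log^2d$, we have $\ell/t\ge\max\{74,(ed/m)^{1/2}\}$ for small $c$ and large $d$.

**The lattice.** Let $N$ be the number of $w\in\mathbb Z^\ell$ with $|w|^2\le t$. These vectors satisfy $\|w\|_1\le t$, so
$$
N\le2^t\binom{\ell+t}t\le(4e\ell/t)^t.
$$
Choose a prime $Q\in(N,2N]$. Each nonzero such $w$ is nonzero modulo $Q$, so a random linear form modulo $Q$ vanishes on it with probability $1/Q$. Hence there is a homomorphism $\chi:\mathbb Z^\ell\to\mathbb Z/Q\mathbb Z$ whose kernel $\Lambda$ has no nonzero vector with $|w|^2\le t$.

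**The kernel.** Let $V$ be the set of vectors in $\{0,\pm1\}^\ell$ with exactly $3t$ nonzero entries, so that $|V|\ge(2\ell/3t)^{3t}$. Draw $a$ uniformly from $V$, and draw $a'$ uniformly among the elements of $V$ with $\chi(a')=\chi(a)$. Then $w=a-a'\in\Lambda$ is symmetric, and
$$
\mathbb E\,ww^\top=2\,\mathbb E\,\mathrm{Cov}(a\mid\chi(a))\preceq\frac{6t}\ell I_\ell.
$$
On $\mathbb T^\ell=(\mathbb R/2\pi\mathbb Z)^\ell$, define
$$
K_0(u,u')=\mathbb E\,e^{i\langle w,u-u'\rangle}=\mathbb E\,\big|\mathbb E[e^{i\langle a,u-u'\rangle}\mid\chi(a)]\big|^2\in[0,1].
$$
For independent uniform $u,u'$, inequality (5) gives
$$
\mathbb EK_0^2\le\mathbb EK_0=\mathbb P(w=0)\le\frac Q{|V|}\le\Big(\frac{74t^2}{\ell^2}\Big)^t\le\Big(\frac t\ell\Big)^t\le\frac1{n^2d}. \tag{7}
$$

**The field.** Let $B_u$ be a $k\times k\times k$ tensor whose entries are independent centered Gaussian fields on $\mathbb T^\ell$ with covariance $K_0^2/k$. View $B_u$ as a bilinear map into $\mathbb R^k$, and put
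$$
G(\theta,u)=B_u(\theta,\theta),\qquad\theta\in\mathbb S^{k-1}.
$$
By (7), Lemma 2 applies with the kernel $K=\langle\theta,\theta'\rangle K_0(u,u')$.

The map $u\mapsto B_u$ is a trigonometric polynomial whose frequencies are sums of two values of $w$. They lie in $\Lambda$ and satisfy $\|\cdot\|_1\le12t$. The gradient of each entry has covariance at most $\frac{12t}{\ell k}I_\ell$. At a fixed $u$, Fact 2 therefore bounds the multilinear operator norms by
$$
\|B_u\|\le5,\qquad\|\partial_uB_u\|\le6\sqrt{12t/\ell},
$$
with probability at least $1-2e^{-2k}$.

Put $\delta=10^{-3}$. Take a grid $\mathcal U\subset\mathbb T^\ell$ within sup-distance $\delta/(12t)$ of every point, with $|\mathcal U|\le(48000t)^\ell\le e^k$. For any trigonometric polynomial $P$ with these frequencies and values in a normed space, Bernstein's inequality along lines gives
$$
\|P(u)-P(u')\|\le12t\,\|u-u'\|_\infty\sup\|P\|. \tag{8}
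$$
Thus $\sup\|P\|\le(1-\delta)^{-1}\max_{\mathcal U}\|P\|$. By a union bound, with probability at least $1-2e^{-k}$,
$$
\sup_u\|B_u\|\le6,\qquad\sup_u\|\partial_uB_u\|\le25\sqrt{t/\ell}. \tag{9}
$$

**The distribution.** Let $\mu$ be the law of
$$
\Phi(\theta,u)=\big(\sqrt k\,\theta,\ \sqrt\ell\,G(\theta,u)\big)
$$
for uniform $(\theta,u)$, with $G$ replaced by $0$ if (9) fails. Then $\|\partial_\theta\Phi\|\le13\sqrt k$ and $\|\partial_u\Phi\|\le25\sqrt t$.

For smooth $f$ and fixed $\theta$, the function $f\circ\Phi(\theta,\cdot)$ has Fourier support in $\Lambda$. This is clear for polynomial $f$ and extends by uniform approximation. By Parseval's identity, its variance is at most $1/t$ times its mean squared gradient. The sphere has spectral gap $k-1$, so tensorization of variance gives
$$
\mathrm{Var}_\mu f\le\frac{\mathbb E|\nabla_\theta(f\circ\Phi)|^2}{k-1}+\frac{\mathbb E|\nabla_u(f\circ\Phi)|^2}t\le32^2\,\mu|\nabla f|^2.
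$$
After dilation by $1/32$, the distribution $\mu$ belongs to $\mathcal G_{\rm PI}$. Let $A$ be the image of $\Phi$, so that (i) holds.

**Copying is forced.** Take $r=\delta\sqrt\ell$. At a cost of $2e^{-k}$ in probability, we may run the sampler on samples from the unmodified field and count only outcomes in which (9) holds. Suppose that $Y=(z,y)$ copies no sample and lies within $r$ of $\Phi(\theta',u')$.

Then $|z|\ge\sqrt k/4$, so $|\langle\theta_i,\bar z\rangle|\le1/2$ for every sample direction $\theta_i$. Also $|\bar z-\theta'|\le2\delta$. If $u\in\mathcal U$ is nearest to $u'$, then (8) and (9) give
$$
|G(\bar z,u)-y/\sqrt\ell|\le6\delta+24\delta+\delta=31\delta.
$$
Lemma 2 applies at $(\bar z,u)$ for every $u\in\mathcal U$, and $(2e(31\delta)^2)^{k/2}\le e^{-2k}$. The probability in (ii) is therefore at most
$$
2e^{-k}+9/d+e^ke^{-2k}\le1/8.
$$
Proposition 1, with $r\asymp\sqrt{d/\log2m}$ and $s\asymp\sqrt d$, proves the lower bound. The matching upper bound follows from Theorem 1 and parts 1 and 2 of Lemma 1. $\square$

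### 4.7 Proof of Theorem 4

Partition $\mathbb R^d$ into cubes of side $\delta/\sqrt d$, and choose an independent uniform point in each cube. Let $A$ be the set of chosen points. Obtain $\mu$ by moving the $\mu_0$-mass of each cube to its chosen point. Then $\mathsf W_\infty(\mu,\mu_0)\le\delta$, and (i) holds.

Take $r=\delta/40$ and $D(x,y)=|x-y|-r$. Given the data and $Y$, the points in unvisited cubes are still independent and uniform. The expected number of them within distance $r$ of $Y$ is at most $(\sqrt{2\pi e}\,r/\delta)^d\le1/8$. This proves (ii). Rounding changes distances by at most $2\delta$, so the hypothesis gives (iii). Proposition 1 yields the first claim.

For the second claim, take $\mu_0=\mathcal N(0,I_d)$ and $\delta=1/4$. If $\mathsf W_\infty(\mu,\mu_0)\le\delta$ and $f$ is 1-Lipschitz, Gaussian concentration gives
$$
\mu(|f-\mu f|\ge\lambda)\le2e^{-(\lambda-1/2)_+^2/2}\le6e^{-\lambda}.
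$$
The whole neighborhood therefore lies in $\mathcal G_{\rm conc}$.

Put $s=\sqrt d\,n^{-1/d}/20$, which is at least $3\delta$. By Fact 1,
$$
\mathbb P(|X-X'|\le2s)\le(e/200)^{d/2}/n\le1/(8n).
$$
Since $\varepsilon^{1/p}s\le\delta$, the first claim gives the lower bound. Theorem 1 and parts 2 and 4 of Lemma 1 give the upper bound. $\square$

## 5 Concluding Remarks

When the goal is to generate a point, the empirical term in the bound of [NCG23] can be multiplied by $\varepsilon^{1/p}$, and this discount is sharp. For Lipschitz generators, we obtained the minimax rate for all $1/n\le\varepsilon\le0.49$ and all sample sizes up to exponential in the dimension.

Two questions remain open. For Poincaré distributions with constant $\varepsilon$, our bounds differ by a factor of $\sqrt{\log2m}$, and we do not know which is correct. Our hard generators also have many more parameters than there are samples. It would be interesting to know whether generators of polynomial size force computationally bounded samplers to copy in the same way.
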